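\documentclass{siamltex}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newcommand{\eps}{\epsilon_M}
\newcommand{\Oh}{\mathcal{O}}

\title{The worst-case backward error of the Sherman--Morrison--Woodbury formula with iterative refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashemi and Nakatsukasa proposed fixed-precision iterative refinement as a cure for the instability of the Sherman--Morrison formula. They gave an a posteriori condition for one step to succeed, and conjectured that refinement is backward stable whenever the condition numbers of $A$ and $B=A+uv^T$ are safely below $\eps^{-1}$, where $\eps$ is the unit roundoff. We disprove the conjecture as stated and prove a corrected form. Suppose that the inner solves are backward stable and do not break down, and measure backward errors against $N=\|A\|+\|u\|\|v^T\|$. If $\eps N\|A^{-1}\|$ is small, then logarithmically many steps give a backward stable solution, however ill-conditioned $B$ is. Under the same assumptions we determine the worst-case backward error reached within any given number of steps, for updates of any rank, up to a rescaling of $\eps$ that depends only on the dimensions and the inner solvers. The lower bounds hold in binary arithmetic with rounding to nearest. From rank two on, convergence is governed by the product of the two condition numbers, and refinement can diverge on a well-scaled problem where both are $\Oh(\eps^{-1/2})$. We also give an a priori condition for componentwise backward stability.
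\end{abstract}

\begin{keywords}
Sherman--Morrison--Woodbury formula; backward stability; iterative refinement; lower bounds.
\end{keywords}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be nonsingular, let $U,V\in\mathbb{R}^{n\times m}$, and put $B=A+UV^T$. The Sherman--Morrison--Woodbury (SMW) formula writes the solution of $Bx=b$ as
\[
x=A^{-1}b-A^{-1}U\,(I+V^TA^{-1}U)^{-1}V^TA^{-1}b .
\]
It thus turns a fast solver for $A$ into one for $B$; see \cite{Hager89} for its history and uses. The case $m=1$, where we write $u,v$ for $U,V$, is the Sherman--Morrison (SM) formula.

The formula is not backward stable \cite[Problem~26.2]{Higham02}. Yip \cite{Yip86} studied the conditioning of the capacitance matrix $I+V^TA^{-1}U$, and Ma, Boutsikas, Ghadiri and Drineas \cite{Ma25} bounded the error when the formula is used to invert $B$. Govaerts and Pryce \cite{GP90} and Govaerts \cite{Govaerts91} analyzed block elimination for an equivalent bordered system. Their refinement treats $v^Tx$ as an additional unknown, so it is a different iteration from the one below.

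Hashemi and Nakatsukasa \cite{HN25} combined SM with iterative refinement (IR) in working precision. Their method SM-IR is the case $m=1$ of Algorithm~\ref{alg}. Here $\hat x_0$ is the plain SMW solution and $\hat x_k$ is the result of $k$ refinement steps.

\begin{algorithm}[!h]
\caption{SMW-IR for $(A+UV^T)x=b$. Bracketed products are formed first. The three-term sums may be evaluated in any order.}
\label{alg}
\begin{algorithmic}[1]
\STATE Solve $AZ=U$ column by column to obtain $\hat Z$.
\STATE Compute $\hat C=fl(I+(V^T\hat Z))$ and set $\hat x_{-1}=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\hat r=fl\big(b-(A\hat x_{k-1})-(U(V^T\hat x_{k-1}))\big)$.
\STATE Solve $Ay=\hat r$ to obtain $\hat y$.
\STATE Compute $\hat\alpha=fl(V^T\hat y)$ and solve $\hat C\theta=\hat\alpha$ to obtain $\hat\theta$.
\STATE Compute $\hat x_k=fl\big(\hat x_{k-1}+\hat y-(\hat Z\hat\theta)\big)$.
\ENDFOR
\end{algorithmic}
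\end{algorithm}

The main theorem of \cite[\S4]{HN25} is a first-order result for $m=k=1$. It says that $\hat x_1$ is backward stable if a vector $h(A,u,v,\hat r)$, which depends on the computed quantities, turns out to be small. The authors conjecture that SM-IR is backward stable whenever $\kappa(A)$ and $\kappa(B)$ are safely below $\eps^{-1}$, and they leave $m>1$ open. Their sequel \cite{HN26} bounds the errors of $\hat x_0$ for $m=1$ and introduces a modified formula as an alternative to refinement. We know of no earlier resolution of either question.

In this work we settle both. The answers are expressed through
\begin{gather*}
N=\|A\|+\|U\|\|V^T\|,\qquad \chi_A=N\|A^{-1}\|,\qquad \chi_B=N\|B^{-1}\|,\\
\eta(\hat x)=\frac{\|b-B\hat x\|}{N\|\hat x\|+\|b\|},\qquad
\eta_B(\hat x)=\frac{\|b-B\hat x\|}{\|B\|\|\hat x\|+\|b\|}.
\end{gather*}
By the Rigal--Gaches theorem \cite[Thm.~7.1]{Higham02}, $\eta$ and $\eta_B$ are the normwise backward errors when perturbations of $B$ are measured against $N$ and $\|B\|$, respectively. They satisfy $\eta\le\eta_B\le(N/\|B\|)\eta$. If $\|A\|$, $\|B\|$ and $N$ are comparable, then $\chi_A$ and $\chi_B$ are comparable to $\kappa(A)$ and $\kappa(B)$.

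Given bounds $\chi_A\le K_A$ and $\chi_B\le K_B$, define
\begin{equation}\label{Phi}
\Phi_k(\xi)=
\begin{cases}
\xi+(\xi K_A)^{k+1}+\xi\min\big\{K_A^{1/(k+1)},\,K_A(\xi K_B)^k\big\}, & m=1,\\[3pt]
\xi+\xi K_A\min\{1,\,\xi K_AK_B\}^k, & m\ge2.
\end{cases}
\end{equation}
Our main result is that the worst case of $\min_{0\le j\le k}\eta(\hat x_j)$ lies between $\Phi_k(c\eps)$ and $\Phi_k(C\eps)$ (Theorems~\ref{upper:thm} and~\ref{lower:thm}). The constant $c>0$ is absolute, and $C$ depends only on $n$, $m$ and the inner solvers. The result assumes that $\eps K_A$ is small and that the inner solves are backward stable and do not break down. The lower bound also needs $n\ge2$, and $K_A,K_B$ above an absolute constant.

For the questions in \cite{HN25}, our results have the following consequences.
\begin{itemize}
\item The conjecture is false as stated. In double precision, SM-IR can return the zero vector at every step although $\kappa(A)\approx\kappa(B)\approx10^8$ (Example~\ref{large:ex}).
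\item It is true when $\|A\|$ and $\|B\|$ are comparable. A bound on $\kappa(B)$ is then needed only to exclude division by zero (Corollary~\ref{conj:cor}).
\item For $m\ge2$ it fails even when $\|A\|$, $\|B\|$ and $N$ are comparable. The threshold for convergence is $\chi_A\chi_B\approx\eps^{-1}$ (Theorem~\ref{conv:thm} and Proposition~\ref{case3:prop}).
\item The condition on $h$ can be replaced by a condition on the problem alone. It gives componentwise backward stability relative to $|A|+|U||V|^T$, for any rank and any number of steps (Theorem~\ref{comp:thm}).
\end{itemize}

The idea that fixed-precision refinement stabilizes a solver goes back to Jankowski and Wo\'zniakowski \cite{JW77} and Skeel \cite{Skeel80}. Our convergence proof uses a residual recurrence of the kind found in \cite[Ch.~12]{Higham02} and \cite{CH18}, and our componentwise condition is modeled on Skeel's. The theorem of \cite{JW77} does not cover our range for $m=1$, because it needs a basic solver whose relative forward error is below one. For SM that error can be of order $\eps\chi_A\chi_B\gg1$.

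\paragraph{Notation}
Computed quantities carry a hat. Unless marked otherwise, $\|\cdot\|$ is the $\infty$-norm, so that $\|uv^T\|=\|u\|\|v^T\|$, and $\kappa(A)=\|A\|\|A^{-1}\|$. Absolute values and inequalities between vectors are entrywise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $M=|A|+|U||V|^T$. Then $\|B\|\le\|M\|\le N$ and $\chi_A,\chi_B\ge1$. We assume $b\ne0$ and exclude overflow and underflow. The upper bounds use only the standard model of floating-point arithmetic, with $\gamma_j=j\eps/(1-j\eps)$. The examples use binary arithmetic with $p$ significant bits, $\eps=2^{-p}$, and rounding to nearest with ties to even.

\section{Two sources of instability of SM-IR}\label{sec:source}
The numbers $\kappa(A)$ and $\kappa(B)$ say nothing about the relative size of $A$ and $B$. An imbalance in either direction can defeat SM-IR, even when every solve with $A$ is exact. The matrices below are diagonal, so their condition numbers are the same in the $2$-norm.

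\begin{example}\label{large:ex}\normalfont
\emph{A large update.} Let $i,j\ge0$ be integers with $i+j=p+1$, and take
\[
A=\operatorname{diag}(1,2^{-i}),\qquad u=2^je_2,\qquad v=b=e_2 .
\]
Then $\kappa(A)=2^i$ and $\kappa(B)=2^j+2^{-i}$. The algorithm computes $\hat y=2^ie_2$, $\hat z=2^{p+1}e_2$, $\hat C=fl(1+2^{p+1})=2^{p+1}$ and $\hat\theta=2^{-j}$. Hence $\hat x_0=0=\hat x_{-1}$, and every later step repeats the first. So $\eta(\hat x_k)=\eta_B(\hat x_k)=1$ for all $k$.
\end{example}

For $|i-j|\le1$ both condition numbers are $\Oh(\eps^{-1/2})$, which disproves the conjecture. In double precision one can take $i=j=27$. The same choice shows that the backward error of plain SM is not always $\Oh(\eps\max\{\kappa(A),\kappa(B)\})$. This answers a question in \cite[\S3]{HN25} that goes back to Higham \cite[p.~570]{Higham02}. Since $\chi_A\le4/\eps$, the example also shows that our assumption that $\eps\chi_A$ is small cannot be dropped.

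\begin{example}\label{cancel:ex}\normalfont
\emph{Cancellation between $A$ and $uv^T$.} Let $w=2^{-\ell}$ with $\ell$ odd and $3\le\ell\le p-1$, and take
\[
A=\operatorname{diag}(1,w),\qquad u=3e_1,\qquad v=-fl\big((1-w)/3\big)e_1,\qquad b=we_1 .
\]
The floating-point numbers in $[1/4,1/2]$ have spacing $\eps/2$, and $3\nmid2^\ell-1$. Therefore $3v_1=w-1\pm\eps/2$. This is a tie, and it rounds to $w-1$. It follows that $\hat C=w$, $\hat\theta=v_1$ and $\hat x_0=e_1$. The next computed residual is $w-1-(w-1)=0$, so $\hat x_k=e_1$ for all $k$. But $B=\operatorname{diag}(w\pm\eps/2,w)$, and the true residual has norm $\eps/2$. Thus
\[
\kappa(B)\le4/3\qquad\text{and}\qquad \eta_B(\hat x_k)\ge\eps\kappa(A)/5\quad\text{for all }k.
\]
\end{example}

The factor $N/\|B\|$ between $\eta$ and $\eta_B$ is therefore a real loss, as the bounds for plain SM in \cite{HN26} already suggest. In this example $h(A,u,v,\hat r)=0$. The componentwise conclusion of \cite{HN25} must accordingly be read relative to $M$, the matrix in its residual bound, and not relative to $|B|$.

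\section{Bounding the residual of one step}\label{sec:step}
Fix $\gamma\ge\gamma_{n+m+2}$ such that every solve with $A$ or $\hat C$ is exact for a matrix within relative distance $\gamma$ of the given one. The perturbation may change from one solve to the next. For backward stable solvers, $\gamma$ is a modest multiple of $\eps$. We assume throughout that the algorithm does not \emph{break down}, meaning that the solves return vectors. For $m=1$ the solve with $\hat C$ is a division, and it requires only $\hat C\ne0$.

Write
\[
r_k=b-B\hat x_k,\quad R_k=\|r_k\|,\quad D_k=N\|\hat x_k\|+\|b\|,\quad T_k=N\|\hat x_k-\hat x_{k-1}\|.
\]
Thus $\eta(\hat x_k)=R_k/D_k$ and $R_{-1}=D_{-1}=\|b\|$. For the pass that produces $\hat x_k$, define
\[
d=\hat y-\hat Z\hat\theta,\qquad S=\sum_{j=1}^m\|\hat z_j\|,\qquad t=S\|\hat\theta\|,
\]
where $\hat z_j$ are the columns of $\hat Z$. The assumption on the solvers and the usual bounds for sums and inner products \cite[Ch.~3]{Higham02} give the following relations.
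\begin{equation}\label{model}
\begin{array}{ll}
(A+E_j)\hat z_j=u_j, & \|E_j\|\le\gamma\|A\|,\\[2pt]
\hat C=I+V^T\hat Z+\Delta C,\qquad & \|\Delta C\|\le\gamma(1+\|V^T\|S),\\[2pt]
\hat r=r_{k-1}+\Delta r, & |\Delta r|\le\gamma(|b|+M|\hat x_{k-1}|),\\[2pt]
(A+E)\hat y=\hat r, & \|E\|\le\gamma\|A\|,\\[2pt]
\hat\alpha=V^T\hat y+\Delta\alpha, & \|\Delta\alpha\|\le\gamma\|V^T\|\|\hat y\|,\\[2pt]
(\hat C+F)\hat\theta=\hat\alpha, & \|F\|\le\gamma\|\hat C\|,\\[2pt]
\hat x_k=\hat x_{k-1}+d+f, & |f|\le\gamma|\hat x_{k-1}|+\gamma(\|\hat y\|+t)e.
\end{array}
\end{equation}

The first lemma extends the residual computations of \cite[\S4]{HN25} and \cite[Thm.~2.1]{HN26} to any rank, and it discards no higher-order terms.

\begin{lemma}\label{step:lem}
If $\gamma\le1/100$, then $V^Td=\hat\theta+g$ with
\begin{equation}\label{g}
\|g\|\le\gamma\|V^T\|\|\hat y\|+2.01\gamma(1+\|V^T\|S)\|\hat\theta\|,
\end{equation}
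and
\begin{equation}\label{res1}
|r_k|\le\gamma\big(|b|+2M|\hat x_{k-1}|\big)+\gamma N\big(2\|\hat y\|+4.1t\big)e .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{model},
\[
V^Td=\hat\alpha-\Delta\alpha-(\hat C-I-\Delta C)\hat\theta=\hat\theta+(F+\Delta C)\hat\theta-\Delta\alpha .
\]
Since $\|\hat C\|\le1.01(1+\|V^T\|S)$, this gives \eqref{g}. Next, $Bd=Ad+U(\hat\theta+g)$, so
\[
\hat r-Bd=E\hat y-\sum_j\hat\theta_jE_j\hat z_j-Ug .
\]
We have $\|U\|\le\sum_j\|u_j\|\le1.01\|A\|S$, and hence $\|U\|(1+\|V^T\|S)\|\hat\theta\|\le1.01Nt$. Therefore
\begin{equation}\label{Bd}
\|\hat r-Bd\|\le\gamma N(\|\hat y\|+3.1t).
\end{equation}
Finally $r_k=-\Delta r+(\hat r-Bd)-Bf$ and $|B|\le M$, which gives \eqref{res1}.
\end{proof}

The rank matters when we bound $t$. For one column, $t$ equals $\|\hat Z\hat\theta\|$. For several columns, $\hat Z\hat\theta$ can be much smaller than its summands. To treat both cases together, put
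\[
\mu=1\quad\text{if }m=1,\qquad \mu=m\chi_A\quad\text{if }m\ge2 .
\]

\begin{lemma}\label{size:lem}
If $100m\gamma\chi_A\le1$, then $1+\|V^T\|S\le1.02m\chi_A$ and
\[
N\|\hat y\|\le1.02\chi_A(R_{k-1}+\gamma D_{k-1}),\qquad
Nt\le1.1\big(\mu T_k+N\|\hat y\|+\mu\gamma D_{k-1}\big).
\]
\end{lemma}
\begin{proof}
Since $\gamma\kappa(A)\le1/100$, the inverses of $A+E$ and $A+E_j$ have norm at most $1.02\|A^{-1}\|$. This bounds $\hat y$, because $\|\hat r\|\le R_{k-1}+\gamma D_{k-1}$. It also gives $S\le1.02m\|A^{-1}\|\|U\|$, and the first claim follows from $\chi_A\ge1+\|A^{-1}\|\|U\|\|V^T\|$.

For the bound on $t$, the last line of \eqref{model} gives
\begin{equation}\label{dbound}
N\|d\|\le T_k+\gamma\big(D_{k-1}+N\|\hat y\|+Nt\big).
\end{equation}
If $m=1$, then $t=\|\hat y-d\|$, so $0.99Nt\le T_k+1.01N\|\hat y\|+\gamma D_{k-1}$. If $m\ge2$, then $\hat\theta=V^Td-g$ and \eqref{g} give
\[
t\le1.02\mu\big(\|d\|+\gamma\|\hat y\|+2.01\gamma t\big).
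\]
Inserting \eqref{dbound} and using $\mu\gamma\le1/100$, we obtain $0.96Nt\le1.02\mu(T_k+\gamma D_{k-1})+0.03N\|\hat y\|$. The claim follows in both cases.
\end{proof}

\begin{proposition}\label{rec:prop}
If $100m\gamma\chi_A\le1$, then for all $k\ge0$,
\begin{align}
|r_k|&\le2\gamma\big(M|\hat x_k|+|b|\big)+\gamma\big(7\chi_AR_{k-1}+7\mu T_k+12m\gamma\chi_AD_k\big)e,\label{recC}\\
R_k&\le3\gamma D_k+7\gamma\big(\chi_AR_{k-1}+\mu T_k\big).\label{recN}
\end{align}
In particular,
\begin{equation}\label{R0}
R_0\le7\gamma\chi_A\|b\|+10\gamma\mu D_0\qquad\text{and}\qquad\eta(\hat x_0)\le17m\gamma\chi_A .
\end{equation}
\end{proposition}
\begin{proof}
In \eqref{res1} use $M|\hat x_{k-1}|\le M|\hat x_k|+T_ke$. By Lemma~\ref{size:lem} and $1\le\mu\le m\chi_A$, the coefficient of $\gamma e$ is then
\[
2T_k+2N\|\hat y\|+4.1Nt\le6.65\chi_AR_{k-1}+6.51\mu T_k+11.2m\gamma\chi_AD_{k-1}.
\]
Now $D_{k-1}\le D_k+T_k$ and $m\gamma\chi_A\le1/100$ give \eqref{recC}. Taking norms gives \eqref{recN}. For \eqref{R0}, use $T_0\le D_0$ and $R_{-1}=\|b\|\le D_0$.
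\end{proof}

For $m=1$, the bound \eqref{R0} is known to first order \cite[Cor.~2.3]{HN26}.

\section{SM and SMW with iterative refinement}\label{sec:upper}
We first treat $m=1$ without any assumption on $B$. The iterates need not converge in this setting. However, the residual contracts for as long as the iterates fail to be backward stable, and it cannot contract indefinitely without making them so.

\begin{theorem}\label{noB:thm}
Let $m=1$, $100\gamma\chi_A\le1$ and $\hat C\ne0$. Then, even if $B$ is singular, for all $k\ge0$,
\[
\min_{0\le j\le k}\eta(\hat x_j)\le\max\Big\{(28\gamma\chi_A)^{k+1},\ 28\gamma\,\chi_A^{1/(k+1)}\Big\}.
\]
\end{theorem}
\begin{proof}
Call the left-hand side $\eta_*$. We may assume $\eta_*\ge20\gamma$. By \eqref{recN} and $T_j\le D_j+D_{j-1}$,
\[
R_j\le10\gamma D_j+7\gamma(\chi_AR_{j-1}+D_{j-1}).
\]
For $0\le j\le k$ we have $D_j\le R_j/\eta_*$, so the first term is at most $R_j/2$. Hence $R_0\le28\gamma\chi_A\|b\|$, and $R_j\le28\gamma\max\{\chi_A,1/\eta_*\}R_{j-1}$ for $1\le j\le k$. Since $R_k\ge\eta_*\|b\|$, it follows that
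\[
\eta_*\le28\gamma\chi_A\big(28\gamma\max\{\chi_A,1/\eta_*\}\big)^k .
\]
If the maximum is $\chi_A$, this is the first bound. Otherwise $\eta_*^{k+1}\le(28\gamma)^{k+1}\chi_A$, which is the second.
\end{proof}

\begin{corollary}\label{conj:cor}
Let $m=1$, $\hat C\ne0$ and $100\gamma\big(2\kappa(A)+\|A^{-1}\|\|B\|\big)\le1$. Then some $j$ with $0\le j\le\log_2\chi_A$ satisfies
\[
\eta(\hat x_j)\le56\gamma,\qquad \eta_B(\hat x_j)\le56\gamma\big(1+2\|A\|/\|B\|\big).
\]
\end{corollary}
\begin{proof}
We have $N=\|A\|+\|B-A\|\le2\|A\|+\|B\|$, so Theorem~\ref{noB:thm} applies. For $k=\lfloor\log_2\chi_A\rfloor$, both $\chi_A2^{-k}$ and $\chi_A^{1/(k+1)}$ are at most $2$. Also $28\gamma\chi_A\le1/2$.
\end{proof}

If $\|A\|$ and $\|B\|$ are comparable, the hypothesis says only that $\gamma\kappa(A)$ is small. The next theorem shows that $\hat C\ne0$ when $\gamma\kappa(B)$ is small too, so the conjecture of \cite{HN25} holds for all such problems. The good iterate can be recognized at run time, since $\|\hat r-r_j\|\le\gamma D_j$ for its computed residual $\hat r$.

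We now bring in the conditioning of $B$ and allow any rank. Let $B$ be nonsingular, and put $x=B^{-1}b$, $D=N\|x\|+\|b\|$ and
\[
\chi=\max\{\chi_A,\mu\chi_B\}=
\begin{cases}\max\{\chi_A,\chi_B\},&m=1,\\ m\chi_A\chi_B,&m\ge2,\end{cases}
\qquad\rho=50\gamma\chi .
\]

\begin{theorem}\label{conv:thm}
Let $\rho\le1/2$. Then every matrix within relative distance $\gamma$ of $\hat C$ is nonsingular, and for all $k\ge0$,
\begin{align}
R_k&\le\gamma\big(4+20m\chi_A\rho^k\big)D,\label{Rk}\\
\eta(\hat x_k)&\le\gamma\big(5+24m\chi_A\rho^k\big),\label{etak}\\
\|\hat x_k-x\|&\le\gamma\chi_B\big(8+40m\chi_A\rho^k\big)\|x\|.\label{fwd}
\end{align}
\end{theorem}
\begin{proof}
We have $m\gamma\chi_A\le\gamma\chi\le1/100$, so Section~\ref{sec:step} applies.

Suppose $(\hat C+F)\hat\theta=0$ with $\hat\theta\ne0$ and $\|F\|\le\gamma\|\hat C\|$. The derivations of \eqref{g} and \eqref{Bd} remain valid with $\hat r=\hat y=0$, $\hat\alpha=0$ and $d=-\hat Z\hat\theta$. By \eqref{g} and the first claim of Lemma~\ref{size:lem}, $\|\hat\theta\|\le1.03\|V^T\|\|d\|$. Thus $d\ne0$ and $t\le1.1\mu\|d\|$, where for $m=1$ we use $t=\|d\|$. Now \eqref{Bd} gives $1\le3.5\gamma\mu\chi_B$, a contradiction.

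From $\hat x_k-x=-B^{-1}r_k$ we get
\begin{equation}\label{viaB}
|D_k-D|\le N\|\hat x_k-x\|\le\chi_BR_k,\qquad T_k\le\chi_B(R_k+R_{k-1}).
\end{equation}
Inserting these into \eqref{R0} and \eqref{recN} gives
\[
0.9R_0\le7\gamma\chi_A\|b\|+10\gamma\mu D,\qquad 0.9R_k\le14\gamma\chi R_{k-1}+3\gamma D\quad(k\ge1).
\]
The contraction factor is at most $16\gamma\chi\le\min\{\rho,0.16\}$. Summing the geometric series,
\begin{equation}\label{Rfine}
R_k\le\rho^k\big(8\gamma\chi_A\|b\|+12\gamma\mu D\big)+4\gamma D .
\end{equation}
This implies \eqref{Rk}. Then \eqref{fwd} follows from \eqref{viaB} and $D\le2N\|x\|$.

For \eqref{etak}, substitute $D\le D_k+\chi_BR_k$ and $\|b\|\le D_k$ in \eqref{Rfine}. The coefficient of $R_k$ on the right is at most $16\gamma\mu\chi_B\le0.16$. Hence $0.84R_k\le\gamma(4+20m\chi_A\rho^k)D_k$.
\end{proof}

The following theorem is the a priori counterpart of the main theorem of \cite{HN25}. As in \cite{Skeel80}, it involves a measure of how unevenly the equations are scaled,
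\[
\psi=\frac{N\|x\|+\|b\|}{\min_i\,(M|x|+|b|)_i}\ge1 .
\]

\begin{theorem}\label{comp:thm}
Let $\rho\le1/2$, $k\ge1$ and $\psi\,(\rho+m\chi_A\rho^k)\le1$. Then
\[
|b-B\hat x_k|\le17\gamma\big(M|\hat x_k|+|b|\big).
\]
In particular, one step of SM-IR achieves this if $100\gamma\psi\chi_A\max\{\chi_A,\chi_B\}\le1$.
\end{theorem}
\begin{proof}
By \eqref{Rk}, both $R_{k-1}$ and $R_k$ are at most $\bar R=\gamma(4+20m\chi_A\rho^{k-1})D$, and
\[
\chi\bar R=(0.08\rho+0.4m\chi_A\rho^k)D\le0.4D/\psi .
\]
By \eqref{viaB}, $\mu T_k\le2\chi\bar R$ and $D_k\le1.4D$. The coefficient of $\gamma e$ in \eqref{recC} is therefore at most $21\chi\bar R+0.34\rho D\le9D/\psi$. On the other hand,
\[
M|\hat x_k|+|b|\ge M|x|+|b|-\chi\bar R\,e\ge0.6(D/\psi)e .
\]
So \eqref{recC} gives the result with the constant $2+9/0.6=17$.
\end{proof}

By the Oettli--Prager theorem \cite[Thm.~7.3]{Higham02}, the conclusion means that $(B+\Delta B)\hat x_k=b+\Delta b$ with $|\Delta B|\le17\gamma M$ and $|\Delta b|\le17\gamma|b|$.

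Combining the normwise bounds gives the first half of our main result.

\begin{theorem}\label{upper:thm}
Let $\chi_A\le K_A$, $\chi_B\le K_B$ and $100m\gamma K_A\le1$, and suppose Algorithm~\ref{alg} does not break down. Then for all $k\ge0$,
\[
\min_{0\le j\le k}\eta(\hat x_j)\le\Phi_k(100m\gamma).
\]
\end{theorem}
\begin{proof}
Put $\xi=100m\gamma$. Let $m=1$. Theorem~\ref{noB:thm} gives the bound $(\xi K_A)^{k+1}+\xi K_A^{1/(k+1)}$. This suffices if $\xi K_B>1$, because the minimum in \eqref{Phi} is then its first entry. If $\xi K_B\le1$, then $\rho\le1/2$, and \eqref{etak} gives the further bound $\xi+(\xi K_A)^{k+1}+\xi K_A(\xi K_B)^k$. The smaller of the two is at most $\Phi_k(\xi)$.

Let $m\ge2$. Use \eqref{R0} if $\xi K_AK_B>1$, and \eqref{etak} otherwise.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
We now show that every term of $\Phi_k$ is attained by the rounding errors that actually occur.

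\begin{theorem}\label{lower:thm}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $1\le m\le n$, $k\ge0$, $K_A,K_B\ge1/c$ and $\eps K_A\le c$. Then there are floating-point data $A,U,V,b$ with
\[
\operatorname{rank}(UV^T)=m,\qquad\chi_A\le K_A,\qquad\chi_B\le K_B,\qquad N\le6\|B\|,
\]
for which $A$ and $\hat C$ are nonsingular and upper triangular, and Algorithm~\ref{alg} with back substitution gives
\[
\min_{0\le j\le k}\eta(\hat x_j)\ge\Phi_k(c\eps).
\]
\end{theorem}

The proof uses three families of $2\times2$ problems. Back substitution satisfies \eqref{model} with $\gamma=\gamma_6$ for these sizes \cite[Thm.~8.5]{Higham02}.

\subsection{Case 1: rank one, $B$ well-conditioned}
When $\hat y$ is much larger than the correction, the correction is a difference of two large floating-point numbers and so has few significant bits. We choose a solution that no short binary number approximates well.

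\begin{proposition}\label{case1:prop}
Let $p\ge6$ and $s=2^\ell\le1/\eps$, with $\ell\ge1$ odd. Take
\[
A=\operatorname{diag}(1,1/s),\qquad u=v=e_2,\qquad b=\frac{s+1}{3s}\,e_2 .
\]
Then $N=2\le2\|B\|$, $\chi_A=2s$, $\chi_B=2$, and for all $j\ge0$,
\[
\eta(\hat x_j)\ge\tfrac1{576}\max\big\{\eps,(\eps s/16)^{j+1}\big\}.
\]
\end{proposition}
\begin{proof}
The data are floating-point numbers because $3\mid s+1$. All first components stay zero, so we identify vectors with their second components. The solution is $1/3$. Put $\tau_j=|\hat x_j-1/3|$ and $G_j=(\eps s/16)^{j+1}$.

We use three facts about a power of two $G\le1$. The distance from $1/3$ to $G\mathbb{Z}$ is $G/3$. A floating-point number of modulus at least $G/\eps$ lies in $G\mathbb{Z}$. Rounding maps $G\mathbb{Z}$ into itself.

We claim that $\hat x_j\in G_j\mathbb{Z}$ as long as $G_{j-1}\ge24\eps$. By induction, starting from $\hat x_{-1}=0$ and $G_{-1}=1$, we may assume $\hat x_{j-1}\in G_{j-1}\mathbb{Z}$. Then $\tau_{j-1}\ge G_{j-1}/3\ge8\eps$. The true residual has modulus $(1+1/s)\tau_{j-1}$. The products in $\hat r$ are exact, so its error is at most
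\[
\gamma_2(1+1/s)(2/3+\tau_{j-1})\le(1+1/s)\tau_{j-1}/2 .
\]
Hence $|\hat y|=s|\hat r|\ge sG_{j-1}/6$. The floating-point number $\hat z\hat\theta=s\cdot fl(\hat y/fl(1+s))$ has modulus at least $|\hat y|/2\ge G_j/\eps$. So $\hat x_{j-1}$, $\hat y$ and $\hat z\hat\theta$ all lie in $G_j\mathbb{Z}$, and so does $\hat x_j$. This proves the claim.

Thus $\tau_j\ge G_j/3$ if $G_{j-1}\ge24\eps$. In every case $\tau_j\ge\eps/6$, because the floating-point numbers in $[1/4,1/2]$ are multiples of $\eps/2$. Together these give $\tau_j\ge\max\{\eps,G_j\}/144$. Finally $\eta(\hat x_j)\ge\tau_j/(2\tau_j+7/6)\ge\min\{\tau_j,1\}/4$.
\end{proof}

\subsection{Case 2: rank one, $A$ and $B$ ill-conditioned}
This case and the next share a setting. Let $L\ge100$ be a sufficiently large absolute constant. Let $s$ and $\delta$ be powers of two with $s\ge L$ and $L\eps s\le\delta\le1$, and put
\begin{equation}\label{setting}
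A=\begin{bmatrix}1&-1\\0&1/s\end{bmatrix},\qquad h=\eps s,\qquad w=h/\delta .
\end{equation}
Then $h\le w\le1/L$, $\|A\|=2$ and $\|A^{-1}\|=s+1$. Also $\eps\le L^{-2}$, so Lemma~\ref{step:lem} applies. In both cases $\Oh(\cdot)$ hides only absolute constants that do not depend on $L$.

The floating-point numbers in $[s/2,s]$ are the multiples of $h$, and those in $[s,2s]$ are the multiples of $2h$. All multiples of $h/8$ in $[-1,1]$ are floating-point numbers, which covers the data below. Back substitution for $Ay=q$ gives $\hat y=(fl(q_1+sq_2),\,sq_2)^T$, so
\begin{equation}\label{backsub}
fl(\hat y_1-\hat y_2)=q_1+\Oh(\eps|q_1|+h|q_2|).
\end{equation}
Both examples arrange one rounding error of order $h$ in $\hat Z$, which then dominates every refinement step.

\begin{proposition}\label{case2:prop}
In the setting \eqref{setting}, let $\delta\le1/L$ and $s(\delta/8)^k\ge L$. With $a=w+\frac34h$, take
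\[
u=(a-1,1)^T,\qquad v=(1,-1)^T,\qquad b=(a,1)^T .
\]
Then $N=4\le4\|B\|$, $\chi_A\le8s$, $\chi_B\le8\delta/\eps$, and
\[
\min_{0\le j\le k}\eta(\hat x_j)\ge\frac{\eps}{168}\min\big\{1/\delta,\ s(\delta/8)^k\big\}.
\]
\end{proposition}
\begin{proof}
We have
\[
B=\begin{bmatrix}a&-a\\1&1/s-1\end{bmatrix},\qquad
B^{-1}=\frac sa\begin{bmatrix}1/s-1&a\\-1&a\end{bmatrix},
\]
which gives the bounds on the norms. Put $P_j=1-v^T\hat x_j$ and $Q_j=P_j-e_2^T\hat x_j/s$. Then
\begin{equation}\label{PQ}
r_j=(aP_j,Q_j)^T,\qquad\|\hat x_j\|\le1+2s(|P_j|+|Q_j|).
\end{equation}
The number $s-1+a$ is rounded up, so $\hat z=(s-1+w+h,\,s)^T$ and $\hat C=w+h$. We prove by induction that
\begin{equation}\label{ind2}
|P_j|\ge(\delta/8)^{j+1},\qquad|Q_j|\le|P_j|/\sqrt L\qquad(0\le j\le k).
\end{equation}

Let $j=0$. The number $s+a$ is rounded down, so $\hat y=(s+w,s)^T$ and $\hat\theta=fl(1/(1+\delta))$. Since $\|\hat y\|$ and $t$ are $\Oh(s)$, Lemma~\ref{step:lem} and \eqref{model} give $v^T\hat x_0=\hat\theta+\Oh(h)$ and $R_0=\Oh(h)$. As $h\le\delta/L$,
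\[
P_0=\frac\delta{1+\delta}+\Oh(\delta/L),\qquad Q_0=\Oh(\delta/L).
\]
This gives \eqref{ind2} for large $L$.

Let $1\le j\le k$, and write $P=P_{j-1}$ and $Q=Q_{j-1}$. By induction $s|P|\ge L$, so $\eps(1+|P|)\le2h|P|/L$. Both $v^T\hat x_{j-1}$ and the first entry of $A\hat x_{j-1}$ are computed by a single subtraction, with result $fl(1-P)$. The second entry of $A\hat x_{j-1}$ is $P-Q$ exactly. Hence
\[
\hat r=(aP,Q)^T+\Oh(h|P|/L).
\]
By \eqref{backsub}, $\hat\alpha=aP+\Oh(h|P|/\sqrt L)$, and so
\[
\hat\theta=\frac{a}{w+h}P+\Oh(\delta|P|/\sqrt L).
\]
The quantities $\|b\|$, $\|\hat x_{j-1}\|$, $\|\hat y\|$ and $t$ are all $\Oh(s|P|)$. Lemma~\ref{step:lem} and \eqref{model} therefore give $P_j=P-\hat\theta+\Oh(h|P|)$ and $R_j=\Oh(h|P|)$. That is,
\[
P_j=\frac{\delta}{4(1+\delta)}P+\Oh(\delta|P|/\sqrt L),\qquad Q_j=\Oh(\delta|P|/L).
\]
For large $L$ this gives $|P_j|\ge\delta|P|/8$ and completes the induction.

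By \eqref{PQ} and \eqref{ind2},
\[
\eta(\hat x_j)\ge\frac{w|P_j|}{5+16s|P_j|}\ge\frac w{21}\min\{1/s,|P_j|\}.
\]
It remains to note that $w/s=\eps/\delta$ and $w|P_j|\ge\frac18\eps s(\delta/8)^k$.
\end{proof}

\subsection{Case 3: rank two}
We now add a second rank-one term. The computed capacitance matrix still has a pivot with relative error of order $\delta$, but $\chi_B$ is smaller by a factor of about $s$.

\begin{proposition}\label{case3:prop}
In the setting \eqref{setting}, let $s\delta^k\ge L$. With $a=w-\frac38h$ and $a'=\frac78h$, take
\[
U=\begin{bmatrix}a'&a-1\\1&1\end{bmatrix},\qquad
V^T=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad b=e_1 .
\]
Then $N=6\le6\|B\|$, $\chi_A\le12s$, $\chi_B\le60/w$, and
\[
\min_{0\le j\le k}\eta(\hat x_j)\ge\eps s\,\delta^k/122 .
\]
If $\delta=1$, this holds for every $k$, and $R_k\ge(9/8)^{k+1}$.
\end{proposition}
\begin{proof}
Here
\[
B=\begin{bmatrix}a&a'-a\\1&1/s\end{bmatrix},\qquad\det B=w\big(1-\tfrac54\delta\big)+a/s .
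\]
Since $\delta\le1$ is a power of two, $|1-\frac54\delta|\ge\frac14$. Hence $|\det B|\ge w/5$ and $\|B^{-1}\|\le10/w$, which gives the bounds on the norms. The numbers $s+a'$ and $s-1+a$ round to $s$ and $s-1+w$, so
\[
\hat Z=\begin{bmatrix}s&s-1+w\\s&s\end{bmatrix},\qquad
\hat C=\begin{bmatrix}s+1&s\\0&w\end{bmatrix}.
\]
Let $P_j$ be the first entry of $r_j$. We prove by induction that
\begin{equation}\label{ind3}
|P_j|\ge(9\delta/8)^{j+1},\qquad R_j\le\sqrt L\,|P_j|\qquad(-1\le j\le k).
\end{equation}
This is clear for $j=-1$. Let $0\le j\le k$, and write $P=P_{j-1}$ and $\nu=\delta|P|/\sqrt L$.

By induction $s|P|\ge L$. Together with $s\ge L$, this gives
\[
\|\hat x_{j-1}\|=\|B^{-1}(b-r_{j-1})\|\le\frac{10(1+\sqrt L|P|)}w\le\frac{20s|P|}{w\sqrt L}.
\]
Thus $\eps D_{j-1}=\Oh(\nu)$ and $\hat r=r_{j-1}+\Oh(\nu)$. Since $w\le1/L$,
\[
\|\hat r\|=\Oh(\sqrt L|P|)=\Oh\Big(\frac{|P|}{w\sqrt L}\Big),\qquad h\|\hat r\|=\Oh(\nu).
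\]
By \eqref{backsub}, $\hat\alpha=(s\hat r_2,\,P+\Oh(\nu))^T$. Back substitution with $\hat C$, together with $\eps\le1/s$, gives
\[
\hat\theta_2=\frac{P+\Oh(\nu)}w,\qquad
\hat\theta_1=(\hat r_2-\hat\theta_2)\big(1+\Oh(1/s)\big)=-\frac Pw+\Oh\Big(\frac{|P|}{w\sqrt L}\Big).
\]
In particular, $\|\hat y\|$ and $t$ are $\Oh(s|P|/w)$. Since $\eps s/w=\delta$, Lemma~\ref{step:lem} and \eqref{model} give
\[
R_j=\Oh(\delta|P|),\qquad V^T(\hat x_j-\hat x_{j-1})=\hat\theta+\Oh(\delta|P|).
\]
The first row of $B$ is $(a',a)V^T$, with $0<a'\le h$ and $0<a\le w$. Therefore
\[
P_j=P-a'\hat\theta_1-a\hat\theta_2+\Oh(w\delta|P|)
=\Big(1-\frac{a-a'}w\Big)P+\Oh(\nu)=\tfrac54\delta P+\Oh(\nu).
\]
For large $L$ we get $|P_j|\ge\frac98\delta|P|$, and then $R_j\le\sqrt L|P_j|$. This proves \eqref{ind3}.

Finally $D_j\le1+60(1+R_j)/w\le61(1+R_j)/w$. Hence $\eta(\hat x_j)\ge w\min\{R_j,1\}/122\ge w\delta^{k+1}/122$, and $w\delta=\eps s$.
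\end{proof}

For small $\eps$, take $\delta=1$ and $s=2^{\lfloor p/2\rfloor}$. Then $\kappa(A)$ and $\kappa(B)$ are $\Oh(\eps^{-1/2})$, the norms $\|A\|$, $\|B\|$ and $N$ lie between $1$ and $6$, and $U$ and $V$ are well-conditioned. Yet the residuals diverge, and every iterate has backward error at least a constant times $\eps^{1/2}$.

\subsection{Proof of Theorem~\ref{lower:thm}}
It suffices to treat $n=2$ and $m\le2$. For larger sizes, replace $A$ by $\operatorname{diag}(A,I)$, pad $b,U,V$ with zero rows, and for $m>2$ append the columns $e_3,\dots,e_m$ to both $U$ and $V$. This leaves $N$ unchanged and replaces $\chi_A,\chi_B$ by at most $\max\{\chi_A,6\}$ and $\max\{\chi_B,6\}$. The new components of the iterates stay zero.

Also, $\Phi_k(c'\xi)\le c'\Phi_k(\xi)$ for $0<c'\le1$. So it is enough to attain an absolute multiple of $\Phi_k(\eps/128)$ when $m=1$, and of $\Phi_k(\eps/2880)$ when $m=2$.

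Let $m=1$. Put
\[
\zeta=\min\big\{K_A^{-1/(k+1)},\ \eps K_B/128\big\},\qquad X=K_A\zeta^k .
\]
Then $X\le1/\zeta$ and
\[
\Phi_k(\eps/128)=\eps/128+(\eps K_A/128)^{k+1}+\eps X/128 .
\]
We only need to attain the largest of these terms. Proposition~\ref{case1:prop}, with $K_A/8<s\le K_A/2$, attains the first two up to an absolute factor. These dominate the third, again up to an absolute factor, if $X<32L^2$ or $\zeta<\eps K_A/128$. In the remaining case choose powers of two with
\[
\frac{K_A}{32L}<s\le\frac{K_A}{16L},\qquad8\zeta\le\delta<16\zeta .
\]
Then $L\eps s\le\eps K_A/16\le\delta<16/X\le1/L$ and $s(\delta/8)^k\ge X/(32L)\ge L$. So Proposition~\ref{case2:prop} applies. It gives $\chi_A\le K_A$, $\chi_B\le K_B$, and the lower bound $\eps X/(168\cdot32L)$.

Let $m=2$. Choose a power of two $s$ with $K_A/24<s\le K_A/12$. Let $w$ be the least power of two with $w\ge\max\{\eps s,60/K_B\}$, and put $\delta=\eps s/w$. For small $c$ we have $s\ge L$ and $w\le1/L$, as \eqref{setting} requires. Moreover $\delta\ge\min\{1,\eps K_AK_B/2880\}$, so
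\[
\Phi_k(\eps/2880)\le\eps(1+s\delta^k).
\]
If $s\delta^k\ge L$, Proposition~\ref{case3:prop} attains the right-hand side up to a factor $244$. Otherwise the right-hand side is at most $(1+L)\eps$. In that case take $A=2I$, $U=V=I$ and $b=e_1$. The solution is $e_1/3$, so $R_j\ge\eps/2$ and $D_j\le2+R_j$. Hence $\eta(\hat x_j)\ge\eps/5$ for all $j$. This completes the proof.

\paragraph{Summary of the bounds}
Fix the dimensions and the stability constant of the solvers, and let $K_A,K_B$ be in the range covered by Theorems~\ref{upper:thm} and~\ref{lower:thm}. For $m=1$, one refinement step guarantees $\eta=\Oh(\eps)$ exactly when $K_A=\Oh(1)$ or $\eps K_A\max\{K_A,K_B\}=\Oh(1)$. The threshold $\kappa(A)\lesssim\eps^{-1/2}$, obtained heuristically in \cite{HN25}, is therefore necessary in the worst case but not sufficient. For instance, $K_A=\eps^{-1/2}$ and $K_B=\eps^{-3/4}$ give a worst-case backward error of order $\eps^{3/4}$ after one step. Further steps always succeed for $m=1$, barring breakdown. For $m\ge2$ they may gain no more than a constant factor once $\eps K_AK_B$ is large.

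We have not optimized the constants, and we do not claim that the dependence on $n$ and $m$ is sharp. Because $L$ is unspecified, Propositions~\ref{case2:prop} and~\ref{case3:prop} and Theorem~\ref{lower:thm} are statements about all sufficiently high precisions. The other results have explicit constants and apply as stated to IEEE double precision.

\end{document}
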